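# A Short Convergence Proof for a Truncated Four-Term Conjugate Gradient Method with Strong Wolfe Steps and Sufficient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alhawarat et al. stated a global convergence theorem for a four-term Polak–Ribière–Polyak (PRP) method whose parameter is truncated at zero. We give a short, self-contained proof for their algorithm, which takes strong Wolfe steps, under their assumptions of a bounded level set, a Lipschitz gradient and sufficient descent. The usual Gilbert–Nocedal analysis of blocks of iterations is replaced by one inequality: if the gradients stay away from zero, a weighted length of the search direction eventually contracts at every step. The argument also covers weak Wolfe steps when the PRP parameter is eventually nonnegative. A smooth example in two variables shows that weak Wolfe steps and sufficient descent alone do not imply convergence.

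**Keywords:** Conjugate gradient method; Global convergence; Wolfe line search; Sufficient descent condition; Potential function

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

and an iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0,\quad k=1,2,\dots \tag{2}$$

We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and use the Euclidean norm. Fix $0<\delta<\frac12$ and $\delta<\sigma<1$. A weak Wolfe–Powell (WWP) step [1] satisfies

$$f(x_{k+1})\le f(x_k)+\delta g_k^Ts_k, \tag{3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{4}$$

A strong Wolfe–Powell (SWP) step satisfies (3) and

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{5}$$

A classical conjugate gradient method takes $d_1=-g_1$ and

$$d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{6}$$

The PRP choice [2] is $\beta_{k+1}^{PRP}=g_{k+1}^Ty_k/\|g_k\|^2$.

In 1984, Powell [3] showed that the PRP method can cycle without approaching a stationary point. In 1992, following a suggestion of Powell, Gilbert and Nocedal [4] proved convergence for $\max\{0,\beta_k^{PRP}\}$ under sufficient descent. Their theorem covers nonnegative parameters with *Property\**. This means that, whenever $\|g_k\|$ is bounded above and away from zero, there are $b>1$ and $\lambda>0$ such that

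$$|\beta_{k+1}|\le b,\qquad\text{and}\qquad \|s_k\|\le\lambda\ \Longrightarrow\ |\beta_{k+1}|\le\frac1{2b}.$$

Their proof is by contradiction and has three stages. First, the changes in $d_k/\|d_k\|$ are square summable. Second, an estimate of products of the $\beta_k$ yields blocks of iterations in which most steps are long. Third, a suitable block carries the iterates out of the level set.

In 1999, Dai et al. [5] weakened the descent requirement, and in 2001 Dai and Liao [6] adapted the analysis to a parameter containing $t\,g_{k+1}^Ts_k$. In 2005, Hager and Zhang [7] gave a version that bounds the total step length in a block instead of counting long steps. It retains the first stage and the product estimates.

In 2006, Zhang, Zhou and Li [8] added a multiple of $y_k$ to the PRP direction to enforce descent. Alhawarat et al. [9] recently proposed a related four-term direction, recalled in Section 2. Their main result, [9, Theorem 3.4], asserts that $\liminf\|g_k\|=0$, and their argument follows the three stages of [4].

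The proof given here uses none of these stages. The geometric idea is still that of Gilbert and Nocedal: a nonnegative parameter prevents a long direction from turning back, while a bounded set limits forward travel. We express it through the single quantity

$$\|d_k\|\exp\!\left(-C\,\frac{x_k^Td_k}{\|d_k\|}\right).$$

Exponential weights are a standard device, as in Grönwall's inequality, but we are not aware of an earlier use of this quantity for conjugate gradient methods.

The statement of [9, Theorem 3.4] needs one clarification. It concerns an algorithm defined with SWP steps, but it also mentions the WWP line search. We treat both readings.

- Theorem 3.1 proves the result for the algorithm as defined, with no added hypothesis.
- Theorem 3.2 proves it for WWP steps under a sign condition, which holds in particular if $\beta_k^{PRP}\ge0$. A condition "$\beta_k\ge0$" is also assumed in [9, Lemma 3.2], on which the original argument depends.
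- Theorem 4.1 shows that the statement is false if SWP is replaced by WWP and nothing else is required.

## 2. The search direction

For a fixed $t>0$, put

$$\eta_{k+1}=\beta_{k+1}^{PRP}-t\,\frac{g_{k+1}^Ts_k}{\|g_k\|^2},\qquad \eta_{k+1}^+=\max\{0,\eta_{k+1}\},\qquad \theta_{k+1}=\frac{g_{k+1}^Td_k}{\|g_k\|^2}.$$

The convergence theorem in [9, Section 3.2] concerns the truncated direction

$$d_{k+1}=-g_{k+1}+\eta_{k+1}^+d_k-\theta_{k+1}(y_k+s_k). \tag{7}$$

Without the truncation, exact line searches would give the PRP method, to which Powell's example applies.

**Algorithm 1** ([9], with direction (7))

*Step 1.* Choose $x_1$ and set $k=1$.

*Step 2.* If $g_k=0$, stop.

*Step 3.* Take $d_k=-g_k$ if $k=1$, and obtain $d_k$ from (7) otherwise.

*Step 4.* Find $\alpha_k>0$ satisfying (3) and (5).

*Step 5.* Define $x_{k+1}$ by (2), increase $k$ by one, and return to Step 2.

For the analysis the stopping tolerance is zero, and we consider runs that do not terminate. Thus $g_k\ne0$ for all $k$.

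## 3. Global convergence analysis of Algorithm 1

Throughout, $f$ is continuous on $\mathbb R^n$. We use the assumption made in [9].

**Assumption 1**

A. The level set $\Omega=\{x: f(x)\le f(x_1)\}$ lies in a ball $\|x\|\le\rho$.

B. On a neighbourhood of $\Omega$, $f$ is differentiable and $\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|$.

Since $\Omega$ is compact, $f$ is bounded below, and $\|\nabla f\|\le B$ on $\Omega$ for some $B$. The *sufficient descent condition*, which is a hypothesis of [9, Theorem 3.4], asks for a constant $c>0$ with

$$g_k^Td_k\le-c\|g_k\|^2\qquad\text{for all }k\ge1. \tag{8}$$

It implies $d_k\ne0$, so we may write $u_k=d_k/\|d_k\|$.

### 3.1 A consequence of the descent property

The first lemma is the limit form of the classical estimate of Wolfe [1] and Zoutendijk [10].

**Lemma 3.1.** *Under Assumption 1, any iteration (2) satisfying (3), (4) and (8) remains in $\Omega$, and*

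$$g_k^Ts_k\to0,\qquad g_k^Tu_k\to0.$$

**Proof.** By (3) and (8), the values $f(x_k)$ decrease, so $x_k\in\Omega$ and $f(x_k)$ converges. Hence $\delta|g_k^Ts_k|\le f(x_k)-f(x_{k+1})\to0$. By (4),

$$(1-\sigma)|g_k^Tu_k|\le y_k^Tu_k\le L\|s_k\|.$$

Multiplying by $|g_k^Tu_k|$ gives $(1-\sigma)(g_k^Tu_k)^2\le L|g_k^Ts_k|\to0$. ■

### 3.2 Global convergence for general nonlinear functions

The next lemma replaces all three stages of the usual proof. It does not involve $f$.

**Lemma 3.2.** *Let $\{x_k\}$ be a bounded sequence of the form (2), with every $d_k\neq0$. Suppose that, for some constant $C>0$ and scalars $\beta_k$,*

$$d_{k+1}=\beta_{k+1}d_k+o(\|d_k\|),\qquad 0\le\beta_{k+1}\le\tfrac12e^{C\|s_k\|}.$$

*Then $d_k\to0$.*

**Proof.** Let $\|x_k\|\le\rho$. For $\|x\|\le\rho$, define

$$W(x,d)=\|d\|\exp\!\left(-C\,\frac{x^Td}{\|d\|}\right),\qquad W(x,0)=0.$$

Then $W(x,\mu d)=\mu W(x,d)$ for $\mu\ge0$, and

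$$e^{-C\rho}\|d\|\le W(x,d)\le e^{C\rho}\|d\|. \tag{9}$$

In particular, $W$ is continuous also at $d=0$, so it is uniformly continuous on bounded sets. Since the $\beta_k$ are bounded and $x_{k+1}^Tu_k=x_k^Tu_k+\|s_k\|$, we obtain

$$
\begin{aligned}
\frac{W(x_{k+1},d_{k+1})}{\|d_k\|}
&=W\big(x_{k+1},\,\beta_{k+1}u_k+o(1)\big)\\
&=\beta_{k+1}e^{-C\|s_k\|}\,W(x_k,u_k)+o(1)\\
&\le\tfrac12W(x_k,u_k)+o(1).
\end{aligned}
$$

As $W(x_k,u_k)\ge e^{-C\rho}$, it follows that $W(x_{k+1},d_{k+1})\le\frac34W(x_k,d_k)$ for all large $k$. By (9), $d_k\to0$. ■

**Theorem 3.1.** *Let Assumption 1 hold, and let the sequences generated by Algorithm 1 satisfy (8). Then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** Otherwise $\|g_k\|\ge\gamma>0$ for all $k$. Then (8) gives $c\gamma^2\le|g_k^Tu_k|\,\|d_k\|$, so Lemma 3.1 yields

$$\|d_k\|\to\infty. \tag{10}$$

Put $C=(L+t)B/\gamma^2$. From $\|y_k\|\le L\|s_k\|$ and the definitions in Section 2,

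$$0\le\eta_{k+1}^+\le|\eta_{k+1}|\le C\|s_k\|\le\tfrac12e^{C\|s_k\|}, \tag{11}$$

$$\frac{\|d_{k+1}-\eta_{k+1}^+d_k\|}{\|d_k\|}\le\frac{B}{\|d_k\|}+\frac{L+1}{\gamma^2}\,|g_{k+1}^Ts_k|. \tag{12}$$

By (5) and Lemma 3.1, $|g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|\to0$. The right side of (12) therefore tends to zero. Lemma 3.2 gives $d_k\to0$, contradicting (10). ■

This completes the proof of the main theorem. Property\*, which is listed as a hypothesis in [9], did not have to be assumed.

**Remark.** The two lemmas also prove the Gilbert–Nocedal theorem for (6) under Assumption 1, WWP steps, (8), $\beta_k\ge0$ and Property\*. Indeed, if $\|g_k\|\ge\gamma$, then (10) holds, so $g_{k+1}=o(\|d_k\|)$. Property\* gives $\beta_{k+1}\le\frac12e^{C\|s_k\|}$ with $C=\lambda^{-1}\ln(2b)$, and Lemma 3.2 contradicts (10).

### 3.3 Global convergence with the WWP line search

Condition (5) was needed above only to show that $p_k:=g_{k+1}^Ts_k$ tends to zero. For WWP steps we use instead the identity

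$$-g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2+\big(\beta_{k+1}^{PRP}-\eta_{k+1}^+\big)g_{k+1}^Td_k+\theta_{k+1}p_k. \tag{13}$$

It follows from (7), because $\theta_{k+1}g_{k+1}^Ty_k=\beta_{k+1}^{PRP}g_{k+1}^Td_k$.

**Theorem 3.2.** *Let Assumption 1 hold, let Step 4 of Algorithm 1 use the WWP conditions, and suppose that (8) holds. If $\max\{\beta_k^{PRP},\eta_k\}\ge0$ for all large $k$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** Suppose that $\|g_k\|\ge\gamma>0$. Relations (10)–(12) remain valid, so it suffices to prove $p_k\to0$. These relations also show that $\|d_{k+1}\|/\|d_k\|$ is bounded, since $\|s_k\|\le2\rho$ and $|p_k|\le2\rho B$.

By (4) and Lemma 3.1, $p_k\ge\sigma g_k^Ts_k\to0$. It remains to consider large $k$ with $p_k>0$. For these, $\eta_{k+1}<\beta_{k+1}^{PRP}$, so the sign hypothesis gives $\eta_{k+1}^+\le\beta_{k+1}^{PRP}$. By (13),

$$|g_{k+1}^Td_{k+1}|\ge\theta_{k+1}p_k=\frac{\|d_k\|\,p_k^2}{\|s_k\|\,\|g_k\|^2}.$$

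Hence

$$p_k^2\le2\rho B^2\,|g_{k+1}^Tu_{k+1}|\,\frac{\|d_{k+1}\|}{\|d_k\|},$$

and the right side tends to zero by Lemma 3.1. ■

A restart removes the need to assume either the sign condition or sufficient descent.

**Corollary 3.1.** *Let Assumption 1 hold. Modify Algorithm 1 by using WWP steps and taking $d_k=-g_k$ whenever $\eta_k<0$. Then (8) holds with $c=1$, and $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** If $\eta_{k+1}\ge0$, the right side of (13) equals $\|g_{k+1}\|^2+(1+t)\theta_{k+1}p_k$, and $\theta_{k+1}p_k\ge0$. This is the computation in [9, Theorem 3.1]. All other directions are negative gradients, so (8) holds with $c=1$.

If $\|g_k\|\ge\gamma>0$, then (10) holds. A restart has $\|d_k\|\le B$, so only finitely many restarts occur. Thus (7) and $\eta_k\ge0$ hold for all large $k$, and the proof of Theorem 3.2 gives a contradiction. ■

## 4. A counterexample and discussion

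This section is not needed for the proofs above. It shows that the sign condition cannot be deleted from Theorem 3.2. Prescribing a nearly cyclic orbit and fitting a function to it is the technique of Powell [3], developed for quasi-Newton methods by Dai [11] and Mascarenhas [12]. See Diao [13] for a recent related construction.

**Theorem 4.1.** *For every $t>0$, there are $f\in C^\infty(\mathbb R^2)$ and $x_1$ satisfying Assumption 1, and an iteration (2), (7) with $d_1=-g_1$, such that:*

1. *every step satisfies (3) and (4), for all $0<\delta<\frac12$ and $\delta<\sigma<1$;*
2. *condition (8) holds with $c=1$, and both $\eta_k$ and $\eta_k^+$ have Property\*;*
3. *$\|g_k\|\in\{1,5\}$ for all $k\ge2$.*

**Proof.** Let $R$ be the counterclockwise rotation through $120^\circ$. Take an equilateral triangle centred at the origin whose bottom side runs from $P$ to $RP=P+(29+\sqrt3,0)$. Put

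$$M=P+(29,0),\qquad v=(0,-1),\qquad w=(0,5),$$

so that $Rv=(\sqrt3/2,\,1/2)$. On the six disjoint closed discs of radius $\frac14$ about $R^jP$ and $R^jM$, for $j=0,1,2$, prescribe respectively

$$f(x)=(R^jv)^T(x-R^jP),\qquad f(x)=(R^jw)^T(x-R^jM).$$

Call an iterate $x$ with direction $d$ *a state of size $D$* if, after rotation by a power of $R$,

$$\|x-P\|\le\tfrac1{10},\qquad |Df(x)-27|\le\tfrac1{10},\qquad d=(D,1). \tag{14}$$

We show that, for large $D$, two WWP steps lead to a state of larger size. By symmetry we may assume that (14) holds without rotation. Write $x=P+(\xi,-h)$, so that $h=f(x)$. The gradient at $x$ is $v$, and $v^Td=-\|v\|^2$. The constants in the $O$-terms below depend only on $t$.

*First step.* Choose $x'=x+\alpha d$ so that $(Rv)^T(x'-M)=5/D$, that is,

$$\alpha(\sqrt3D+1)=\sqrt3(29-\xi)+h+10/D.$$

Then $\alpha D=29-\xi+O(1/D)$ and $x'=M+O(1/D)$. The gradient at $x'$ is therefore $w$, and $f(x')=5(\alpha-h)$. By (14),

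$$9-O(1/D)\le Df(x')\le11+O(1/D). \tag{15}$$

Condition (3) holds for large $D$, because

$$D\big(f(x)-f(x')\big)\ge15.9-O(1/D),\qquad D\alpha|v^Td|\le29.1+O(1/D).$$

Condition (4) holds because $w^Td>0$. The parameters at $x'$ are $\eta=30-5t\alpha>0$ and $\theta=5$, so (7) gives

$$d'=\big(30-5(1+t)\alpha\big)(D,1)-(0,35)=\big(30D+O(1),\,-5-5(1+t)\alpha\big).$$

In particular, $w^Td'\le-\|w\|^2$.

*Second step.* We have $(Rv)^Td'=15\sqrt3D+O(1)>0$. Choose $s'=\alpha'd'$ with $(Rv)^Ts'=\frac32$, and put $x''=x'+s'$. Then

$$\alpha'D=\tfrac{\sqrt3}{30}+O(1/D),\qquad s'=(\sqrt3,0)+O(1/D),\qquad x''=RP+O(1/D).$$

The gradient at $x''$ is $Rv$, so (4) holds. Since $(Rv)^T(RP-M)=\frac32$, we have exactly $f(x'')=5/D$. Condition (3) follows from (15), because

$$D\big(f(x')-f(x'')\big)\ge4-O(1/D),\qquad D|w^Ts'|=\tfrac{5\sqrt3}{6}+O(1/D).$$

The gradient difference $y'=Rv-w$ satisfies $(Rv)^Ty'=-\frac32$. The parameters at $x''$ are therefore

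$$\eta=-\tfrac{3}{50}(1+t)<0,\qquad \theta=\tfrac{3\sqrt3}{5}D+O(1).$$

Moreover, $y'+s'$ is exactly orthogonal to $Rv$, so it is a multiple of $R(1,0)=(-1/2,\sqrt3/2)$. Since $y'+s'=(3\sqrt3/2,-9/2)+O(1/D)$, the multiple is $-3\sqrt3+O(1/D)$. Thus (7) gives

$$d''=-Rv-\theta(y'+s')=R(\widetilde D,1),\qquad \widetilde D=\tfrac{27}{5}D+O(1).$$

Finally, $\widetilde Df(x'')=27+O(1/D)$. Hence there is $D_0\ge270$, depending only on $t$, such that every state of size $D\ge D_0$ leads in two WWP steps to a state of size $\widetilde D>D$.

*Starting point.* Put $x_2=P-(0,27/D_0)$ and $x_1=x_2-(1,0)$. The closed disc of radius $\frac14$ about $x_1$ is disjoint from the other six. On it prescribe

$$f(x)=1+g_1^T(x-x_1),\qquad g_1=(-1/D_0,\,0).$$

The step $\alpha_1=D_0$ along $d_1=-g_1$ reaches $x_2$. It satisfies (3) because $f(x_2)\le\frac1{10}$, and (4) because $v^Td_1=0$. Also $\theta_2=0$ and $\eta_2=D_0^2$, so $d_2=(D_0,1)$. This is a state of size $D_0$, and induction gives an infinite run satisfying (8) with $c=1$ and assertions 1 and 3.

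Using smooth cutoff functions, extend $f$ from the seven discs to a $C^\infty$ function that equals $\|x\|^2$ outside a large disc. Its Hessian and its level sets are bounded, so Assumption 1 holds. As in (11), $|\eta_{k+1}|\le C\|s_k\|$. This gives Property\* with $b=\max\{2,2C\rho\}$ and $\lambda=1/(2bC)$. ■

In this example $\theta_k$ is unbounded, and the term $\theta_{k+1}(y_k+s_k)$ turns the direction through almost $120^\circ$ at every second step. The uniform bound on $\theta_k$ used in [9, Lemma 3.2] therefore does not follow from WWP steps and sufficient descent. The proofs in Section 3 do not require such a bound.

## 5. Conclusion

For the truncated four-term direction (7), under Assumption 1, we have shown the following.

1. With SWP steps and sufficient descent, $\liminf\|g_k\|=0$ follows from a one-step contraction of a weighted length. No summability of direction changes, product estimates or blocks of iterations are needed.
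2. With WWP steps and sufficient descent, the same conclusion holds if $\max\{\beta_k^{PRP},\eta_k\}\ge0$ for all large $k$. It can fail without this condition.
3. Restarting whenever $\eta_k<0$ guarantees both sufficient descent and $\liminf\|g_k\|=0$ with WWP steps.

**AMS Subject Classifications:** 65K05; 90C30; 90C26
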